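# Error Amplification in Geometric Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric policy iteration (GPI) solves a discounted Markov decision process by switching one state at a time and re-evaluating the policy after each switch. When computed exactly, it is monotone and shares the iteration bound of policy iteration. We determine how far its guarantees extend to switches that are only optimal up to $\varepsilon$. The largest possible decrease of a state value in one sweep over $n$ states is exactly $\varepsilon\sum_{j=1}^n\gamma^{\lfloor\log_2 j\rfloor}$. For large $n$, the worst-case asymptotic loss is this quantity divided by $1-\gamma$, up to absolute constants. For $\gamma>1/2$ both grow like $n^{\log_2(2\gamma)}$, whereas policy iteration loses at most $\varepsilon/(1-\gamma)^2$ for every $n$. Independent mean-zero errors cause nearly the same growth, and asynchronous updates raise it to $2^{\Theta(n)}$. Finally, for $\gamma>1/\sqrt2$ we construct a single MDP on which errors can be amplified polynomially in $n$ under *every* order of the states, and we prove that such an MDP needs polynomially many actions at some state.

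## 1 Introduction

Algorithms for Markov decision processes (MDPs) are rarely run with exact values. In reinforcement learning, values are sampled, fitted or rounded. Policy iteration (PI) tolerates this. If every greedy step is accurate to $\varepsilon$, then one iteration lowers no value by more than $\varepsilon/(1-\gamma)$, and the asymptotic loss is at most $\varepsilon/(1-\gamma)^2$ [2, Lemma 6.1 and Proposition 6.2]. Neither bound involves the number of states $n$.

Wu and De Loera [15] introduced **geometric policy iteration** (GPI). It visits the states in turn, gives each the action with the largest true value, and refreshes all values at once. They prove that no switch decreases a value and that GPI satisfies Scherrer's iteration bound for PI [11]. They also propose an asynchronous version for large state sets and suggest applications to model-based reinforcement learning. This raises the question of whether GPI also inherits the error bound of PI. We show that it does not, and that the cause is the immediate refresh.

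Our first contribution is the exact inexact counterpart of their monotonicity result. Over $N$ updates with error $\varepsilon$, a value can decrease by $\varepsilon\Lambda(N)$ and no more, where

$$\Lambda(N)=\sum_{j=1}^{N}\gamma^{\lfloor\log_2 j\rfloor}.$$

The bound is attained in one sweep of an acyclic deterministic MDP with two actions per state. For $\gamma=0.9$ and $n=2^{20}-1$, a sweep of GPI can lose more than $150{,}000\,\varepsilon$, while an iteration of PI loses at most $10\,\varepsilon$.

Second, we determine the worst-case asymptotic loss. For fixed $\gamma$, in units of $\varepsilon$, it is as follows.

| | $\gamma<1/2$ | $\gamma=1/2$ | $\gamma>1/2$ |
|---|---|---|---|
| PI [2] | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| GPI (Theorem 2) | $\Theta(1)$ | $\Theta(\log n)$ | $\Theta(n^{\log_2(2\gamma)})$ |
| Asynchronous GPI (Theorem 4) | $\Theta(1)$ | $\Theta(n)$ | $2^{\Theta(n)}$ |

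The polynomial growth does not need an adversary. Up to a logarithmic factor, it occurs from every initial policy when the errors are fair coin flips (Theorem 3).

Third, we ask whether a good order of the states removes the problem. For $\gamma>1/\sqrt2$ it does not. One MDP admits loss $\varepsilon n^{\log_2(2\gamma^2)-o(1)}$ under every sequence of sweep orders (Theorem 5). This exponent and the worst-order exponent both tend to $1$ as $\gamma\to1$. In contrast, if the number of actions per state is bounded, some order has a loss independent of $n$ (Theorem 6).

### 1.1 Related Work

One line of work counts the iterations of exact algorithms. PI is strongly polynomial for a fixed discount [16, 11] and exponential in general [6], even on deterministic MDPs [17]. GPI grew out of the geometry of the value function polytope [4]. Our results concern inexact updates and do not conflict with the exact guarantees of [15].

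A second line studies error propagation. The bound for PI is tight [2, Example 6.4], as is its analogue for value iteration [13]. The chain in our Theorem 2 borrows from that example the idea of tuning costs to create ties. Similar bounds hold for modified policy iteration [12] and in weighted norms [5], and asynchronous value iteration with sampling errors is analyzed in [8]. We know of no earlier error analysis of GPI.

The closest negative result is due to Williams and Baird [14], who showed that asynchronous PI with *incomplete* evaluation can fail to converge; see also [3]. In their setting the stored values can be far from those of the current policy. In ours, every number used by the algorithm is within $\varepsilon/2$ of the truth.

## 2 Preliminaries

An MDP has a set $\mathcal S$ of $n$ states, a finite action set at each state, rewards $\mathcal R(s,a)$, transition probabilities $\mathcal P(s'\mid s,a)$, and a discount $\gamma\in(0,1)$. We allow transitions to a terminal state $\bot$ of value zero, which is not counted in $\mathcal S$. Policies are deterministic. A policy $\pi$ has transition matrix $P^\pi$ on $\mathcal S$, reward vector $r^\pi$, and

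$$V^\pi=(I-\gamma P^\pi)^{-1}r^\pi,\qquad Q^\pi(s,a)=\mathcal R(s,a)+\gamma\sum_{s'}\mathcal P(s'\mid s,a)V^\pi(s').$$

Its **loss** is $L^\pi=V^*-V^\pi\ge0$, where $V^*$ is the optimal value. Inequalities between vectors and numbers are entrywise. For a number $D\ge0$,

$$V^\pi-V^{\pi'}\le D\quad\Longrightarrow\quad Q^\pi-Q^{\pi'}\le\gamma D.\tag{1}$$

In our examples we specify nonnegative *costs*, meaning negated rewards, and every state has an action of cost zero. Then $V^*=0$, and the loss is the expected discounted cost.

A binary tree has at most $2^i$ nodes at depth $i$. Hence $\Lambda(N)$ is the maximum of $\sum_v\gamma^{\operatorname{depth}(v)}$ over binary trees with $N$ nodes, and the complete tree attains it. Joining two trees under a new root gives

$$1+\gamma\Lambda(i)+\gamma\Lambda(j)\le\Lambda(i+j+1)\qquad(i,j\ge0),\tag{2}$$

where $\Lambda(0)=0$. The terms of $\Lambda$ are nonincreasing, so $\Lambda(kN)\le k\Lambda(N)$ for positive integers $k$.

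If $\gamma<1/2$, then $\Lambda(N)\le1/(1-2\gamma)$. If $\gamma=1/2$, then $\Lambda(2^h-1)=h$. If $\gamma>1/2$, put $\alpha=\log_2(2\gamma)$. The $j$-th term then lies between $j^{\alpha-1}$ and $2j^{\alpha-1}$, so $N^\alpha\le\Lambda(N)\le2N^\alpha/\alpha$.

### 2.1 Geometric Policy Iteration with Errors

Let $\pi[s\to a]$ be $\pi$ with its action at $s$ replaced by $a$. We call $V^{\pi[s\to a]}(s)$ the **candidate value** of $a$, and $L^{\pi[s\to a]}(s)$ its **candidate loss**. GPI selects an action of largest candidate value [15, Algorithm 1].

**Definition 2.1.** An *$\varepsilon$-update* at $s$ replaces $\pi$ by any $\pi[s\to a]$ such that

$$V^{\pi[s\to a]}(s)\ge\max_b V^{\pi[s\to b]}(s)-\varepsilon.$$

An *$\varepsilon$-run* is a sequence $\pi_0,\pi_1,\dots$ in which $\pi_t$ results from an $\varepsilon$-update of $\pi_{t-1}$. We write $V_t,Q_t,L_t$ for the quantities of $\pi_t$. A *sweep* is a block of $n$ updates, one at each state. A run is *fair* if every state is updated infinitely often.

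If candidate values are computed to within $\varepsilon/2$, GPI performs an $\varepsilon$-run. Conversely, every $\varepsilon$-run arises from such errors with suitable tie-breaking. Ties are not essential to our examples: after scaling all costs by a factor slightly below one, the errors can make each selected action the unique computed maximizer. As in the analysis of approximate PI, we let the algorithm run without a stopping test.

## 3 The Worst-Case Decrease of the Value Function

We first compare an $\varepsilon$-update with a Bellman backup.

**Lemma 1.** *If $s$ is updated at time $\tau$, then $V_\tau(s)\ge Q_{\tau-1}(s,b)-\varepsilon$ for every action $b$.*

*Proof.* Let $\pi=\pi_{\tau-1}$. We may assume that $b$ maximizes $Q^\pi(s,\cdot)$. For $\pi'=\pi[s\to b]$, the Bellman equations give the standard identity [15, Lemma 1]

$$V^{\pi'}-V^\pi=\big(Q^\pi(s,b)-V^\pi(s)\big)\,(I-\gamma P^{\pi'})^{-1}\mathbf 1_s,\tag{3}$$

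where $\mathbf 1_s$ is the unit vector at $s$. The scalar factor is nonnegative. The vector is nonnegative, and its entry at $s$ is at least $1$. Thus $V^{\pi'}(s)\ge Q^\pi(s,b)$, and Definition 2.1 gives the claim. ∎

A state can suffer twice from a decrease elsewhere. Its old successor may fall before its update, which makes a costly action attractive. Its new successor may then fall after the update. The next theorem shows that this is exactly the worst case.

**Theorem 1.** *Every $\varepsilon$-run satisfies $V_t-V_{t+N}\le\varepsilon\Lambda(N)$ for all $t,N\ge0$. For every $n$, there is an acyclic deterministic MDP with $n$ states and two actions per state on which one sweep leads from an optimal policy to a policy with $\|L\|_\infty=\varepsilon\Lambda(n)$.*

*Proof.* We prove the upper bound by induction on $N$, the case $N=0$ being trivial. Let $t'=t+N$, and let $D=\max_s(V_t-V_{t'})(s)$ be attained at $s$. We may assume $D>0$. If $s$ were not updated in $(t,t']$, then (1) would give $D\le\gamma D$. So let $\tau$ be its last update in that interval.

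Apply Lemma 1 with $b=\pi_t(s)$, and then (1) and the induction hypothesis. This gives

$$V_\tau(s)\ge Q_{\tau-1}(s,b)-\varepsilon\ge V_t(s)-\gamma\varepsilon\Lambda(\tau-1-t)-\varepsilon.$$

The action at $s$ is the same at times $\tau$ and $t'$, so

$$V_{t'}(s)\ge V_\tau(s)-\gamma\varepsilon\Lambda(t'-\tau).$$

Combining these inequalities with (2) yields $D\le\varepsilon\Lambda(N)$.

For the example, take as states the nodes of the complete binary tree with $n$ nodes. Let $v^-$ and $v^+$ be the left and right children of $v$, where a missing child is $\bot$. Define

$$w(\bot)=0,\qquad w(v)=1+\gamma w(v^-)+\gamma w(v^+),$$

so that the root has weight $\Lambda(n)$. State $v$ has two actions:

- the *free* action costs $0$ and moves to $v^-$;
- the *paid* action costs $\varepsilon+\gamma\varepsilon w(v^-)$ and moves to $v^+$.

Start with all actions free. Sweep *in order*, that is, the left subtree first, then the node, then the right subtree.

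We claim that every node can select its paid action, and that it has loss $\varepsilon w(v)$ once its subtree has been swept. By induction, when $v$ is updated, $v^-$ has loss $\varepsilon w(v^-)$. The right subtree is untouched and has loss zero. The two candidate losses are therefore $\gamma\varepsilon w(v^-)$ and $\varepsilon+\gamma\varepsilon w(v^-)$, so the paid action is allowed. After the right subtree has been swept, the loss at $v$ is

$$\varepsilon+\gamma\varepsilon w(v^-)+\gamma\varepsilon w(v^+)=\varepsilon w(v).\qquad∎$$

We call this the **tree MDP** and say that the sweep *lowers* it. From any policy, an exact sweep in the same order *restores* the all-free policy, because each node finds its left subtree already restored.

The example does not rely on large rewards. With $\varepsilon=1/\Lambda(n)$, all costs lie in $[0,1]$ and the loss is $1$. Also, since the MDP is acyclic, its candidate values are the ordinary $Q$-values. The amplification thus comes from re-evaluating the policy within a sweep, and not from the action selection rule of GPI.

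## 4 The Loss of Geometric Policy Iteration

We now pass from a temporary decrease to the long-run loss. All our upper bounds on the loss use the following lemma.

**Lemma 2.** *Consider a fair $\varepsilon$-run and a number $\Delta\ge0$. Suppose that $V_\tau-V_t\le\Delta$ whenever some state is not updated in $(\tau,t]$. Then*

$$\limsup_{t\to\infty}\|L_t\|_\infty\le\frac{\varepsilon+\gamma\Delta}{1-\gamma}.$$

*Proof.* Fix $s$ and a large $t$, and let $\tau\le t$ be the last update of $s$. Lemma 1, applied to an optimal action, gives $L_\tau(s)\le\gamma\|L_{\tau-1}\|_\infty+\varepsilon$. Since $s$ is not updated in $(\tau,t]$, (1) gives $L_t(s)\le L_\tau(s)+\gamma\Delta$. By fairness, $\tau\to\infty$ as $t\to\infty$. The upper limit $E$ is finite because there are finitely many policies, and it satisfies $E\le\gamma E+\varepsilon+\gamma\Delta$. ∎

### 4.1 Tight Bounds for Sweeps

Compared with the bound for PI, one factor $1/(1-\gamma)$ is replaced by $\Lambda(n)$.

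**Theorem 2.** *Every $\varepsilon$-run consisting of sweeps in a fixed order satisfies*

$$\limsup_{t\to\infty}\|L_t\|_\infty\le\frac{\varepsilon\Lambda(n)}{1-\gamma}.$$

*If the order may change between sweeps, twice this bound holds.*

*Conversely, suppose $m=\lfloor n/4\rfloor\ge1/(1-\gamma)$. Then some acyclic deterministic MDP with $n$ states and two actions per state has a fixed-order $\varepsilon$-run such that*

$$\|L\|_\infty\ge\frac{\varepsilon\Lambda(n)}{40(1-\gamma)}$$

*at the end of every sweep from the $m$-th on.*

*Proof.* An interval that misses a state contains at most $n-1$ updates if the order is fixed, and at most $2n-2$ otherwise. By (2),

$$1+\gamma\Lambda(n-1)\le\Lambda(n),\qquad 1+\gamma\Lambda(2n-2)\le\Lambda(2n-1)\le2\Lambda(n).$$

Theorem 1 and Lemma 2 now give both upper bounds.

For the lower bound, put $W=\varepsilon\Lambda(m)$, $E_0=0$ and $E_j=\gamma E_{j-1}+\gamma^2W$. Take two copies of the tree MDP with $m$ nodes. Set $z_0=\bot$, and add two states for each $j=1,\dots,m$:

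- $u_j$ can move to either root at cost zero;
- $z_j$ has a free action to $z_{j-1}$, and a paid action to $u_j$ of cost $\gamma E_{j-1}$.

Pad to $n$ states with states that terminate at cost zero. Sweep $u_m,z_m,u_{m-1},z_{m-1},\dots,u_1,z_1$, then the two trees in order, then the padding.

Start with both trees all-free. Odd sweeps lower the first tree and restore the second, and even sweeps do the opposite. Each $u_j$ selects the tree that is about to be lowered. This is an exact update, since that tree currently has loss zero. At the end of the sweep, $u_j$ has loss $\gamma W$.

We claim that $z_j$ can select its paid action in every sweep $k\ge j$, and so ends that sweep with loss $E_j$. When $z_j$ is updated, $u_j$ has just been updated and has loss zero. If $j\ge2$, then $z_{j-1}$, $u_{j-1}$ and the trees are still as they were after sweep $k-1$, so by induction $z_{j-1}$ has loss $E_{j-1}$. This also holds for $j=1$. Both candidate losses at $z_j$ therefore equal $\gamma E_{j-1}$, which proves the claim. In sweeps $k<j$, let $z_j$ make any exact update.

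The hypothesis gives $m\ge2$, so $n\le6m$ and $W\ge\varepsilon\Lambda(n)/6$. If $\gamma<1/2$, the lowered root already has the required loss. If $\gamma\ge1/2$, we use $\gamma^m\le1/e$ to get

$$E_m=\frac{\gamma^2(1-\gamma^m)W}{1-\gamma}\ge\frac{1-1/e}{24}\cdot\frac{\varepsilon\Lambda(n)}{1-\gamma}\ge\frac{\varepsilon\Lambda(n)}{40(1-\gamma)}.\qquad∎$$

If the error level is known, a conservative rule in the spirit of [9] avoids the amplification. Suppose candidate values are accurate to $\varepsilon/2$, and switch to the computed maximizer only when its computed gain exceeds $\varepsilon$. Every switch is then a true improvement, so (3) gives $\Delta=0$. The run is a $2\varepsilon$-run, and Lemma 2 bounds its loss by $2\varepsilon/(1-\gamma)$.

The full margin is needed to prevent the decrease in Theorem 1. With a margin $\mu<\varepsilon$, the errors can still lower the tree MDP built with any parameter $\varepsilon'<\varepsilon-\mu$, which loses $\varepsilon'\Lambda(n)$.

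### 4.2 Random Errors

The errors above are coordinated. We next show that the MDP itself can coordinate independent errors.

**Theorem 3.** *Let $\gamma>1/2$ and let $n$ be large. There are an acyclic MDP with $n$ states and at most two actions per state, a fixed order, and independent symmetric errors of size at most $\varepsilon/2$ in the candidate values, with the following property. For every initial policy and every $k\ge2$, with probability at least $1/8$ the policy of GPI after sweep $k$ has*

$$\|L\|_\infty=\Omega\big(\varepsilon\,(n/\log n)^{\log_2(2\gamma)}\big).$$

*The implied constant is absolute.*

*Proof.* Fix a height $h$, and put $\eta=\varepsilon/2$, $M=18(h+1)$ and $D_i=(2\gamma)^i\gamma\eta/4$. The states are a *gate* $g$, a perfect binary tree with $2^h$ leaves, and $M$ *sources* for each leaf.

- The gate has a free action to $\bot$, and a paid action to $\bot$ of cost $3\eta/4$.
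- A source has a free action to $\bot$, and a paid action to $g$ of cost $3\eta/4$.
- A leaf has height $0$. Its only action costs zero and moves uniformly to one of its sources.
- A node of height $i\ge1$ has a free action to its left child, and a paid action to its right child of cost $\gamma D_{i-1}$.

There are $2^h(18h+20)$ states. Take the largest $h$ for which this is at most $n$, and pad. Sweep $g$ first and then the tree in order, with each leaf immediately preceded by its sources.

At the gate and the sources, the computed value of the paid action has error $+\eta$ or $-\eta$, by a fresh fair coin. All other errors are zero. The gate thus pays exactly when its error is positive. Since $3\eta(1+\gamma)/4>\eta$, a source pays exactly when its error is positive and the gate is free.

With probability $1/4$, the gate pays in sweep $k-1$ and is free in sweep $k$. Condition on this event. In sweep $k-1$ all sources become free, and by induction along the order so do all internal nodes.

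In sweep $k$, Hoeffding's inequality shows that more than $M/3$ sources of every leaf pay, except with probability $2^he^{-M/18}<1/2$. Each leaf then has loss greater than $D_0$ once its sources have been swept. Inductively, when a node of height $i$ is updated, its left child has loss greater than $D_{i-1}$ and its right child has loss zero. It strictly prefers to pay. Once its subtree has been swept, its loss exceeds $2\gamma D_{i-1}=D_i$.

Hence, with probability at least $1/8$, the root has loss greater than $D_h\ge(2\gamma)^h\varepsilon/16$. Finally, $2^h=\Theta(n/\log n)$. ∎

### 4.3 Asynchronous Geometric Policy Iteration

Asynchronous GPI [15, Section 4.2] may update the states in any sequence. The two subtrees below a node can then share their states, which folds the tree into a ladder.

**Theorem 4.** *Every fair $\varepsilon$-run on $n$ states satisfies*

$$\limsup_{t\to\infty}\|L_t\|_\infty\le\frac{\varepsilon}{1-\gamma}\sum_{j=0}^{n-1}\Big(\frac{\gamma}{1-\gamma}\Big)^j.$$

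*For every $n\ge2$, some acyclic deterministic MDP with $n$ states and two actions per state has, from every initial policy, a fair $\varepsilon$-run with*

$$\limsup_{t\to\infty}\|L_t\|_\infty\ge\varepsilon\sum_{j=0}^{\lfloor n/2\rfloor-1}(2\gamma)^j.$$

*Proof.* Let $\Delta_0=0$ and $\Delta_k=(\varepsilon+\gamma\Delta_{k-1})/(1-\gamma)$. We show by induction that $V_t-V_{t'}\le\Delta_k$ if at most $k$ distinct states are updated in $(t,t']$. The case $k=0$ is trivial.

Let $D$ be the maximum of $(V_t-V_u)(s)$ over states $s$ and times $u\in[t,t']$, and fix a maximizing pair. We may assume $D>0$. By (1), $s$ is updated in $(t,u]$. Let $\tau$ be its last update there. Lemma 1 gives $V_\tau(s)\ge V_t(s)-\gamma D-\varepsilon$. At most $k-1$ states are updated in $(\tau,u]$, so $V_u(s)\ge V_\tau(s)-\gamma\Delta_{k-1}$. Hence $D\le\varepsilon+\gamma D+\gamma\Delta_{k-1}$, that is, $D\le\Delta_k$.

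Lemma 2 with $\Delta=\Delta_{n-1}$ bounds the asymptotic loss by $\Delta_n$, which is the stated sum.

For the lower bound, put $h=\lfloor n/2\rfloor$, $W_0=0$ and $W_i=\varepsilon+2\gamma W_{i-1}$. For $1\le i\le h$, level $i$ has two states $x_i,y_i$, and $x_0=y_0=\bot$. Both have a free action to $x_{i-1}$, and a paid action to $y_{i-1}$ of cost $\varepsilon+\gamma W_{i-1}$.

We claim that, from any policy, updates on levels at most $i$ can bring $(L(x_i),L(y_i))$ to any target in $\{0,W_i\}^2$. This is trivial for $i=0$. For $i\ge1$, proceed in three steps.

1. Bring level $i-1$ to $(W_{i-1},0)$. The two candidate losses at level $i$ now differ by $\varepsilon$, so both actions are allowed.
2. Update $x_i$ and $y_i$, selecting the paid action exactly where the target is $W_i$.
3. Bring level $i-1$ to $(0,W_{i-1})$. At level $i$, a free action now has loss $0$ and a paid action has loss $W_i$.

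Repeat the procedure for level $h$ with target $(W_h,W_h)$ forever. If $n$ is odd, update one padding state between repetitions. The run is fair and has loss $W_h$ infinitely often. ∎

For a fixed $\gamma>1/2$, take $\varepsilon$ so that $W_h=1$. Errors of size $2^{-\Theta(n)}$ then cause loss $1$ on an MDP with costs in $[0,1]$.

## 5 The Choice of the State Order

Our examples so far are acyclic, and sweeping successors first would make them harmless. We now construct an MDP for which every order is bad. It contains many interchangeable *workers*, connected through *selectors*. Whatever the order, we find an interval with many workers and few selectors. The selectors outside that interval then wire its workers into a tree.

We use the following theorem of Marcus, Spielman and Srivastava [10]. For every $d\ge3$ and every $N$, there is a $d$-regular bipartite multigraph with $N$ vertices on each side whose biadjacency matrix has norm at most $2\sqrt{d-1}$ on the vectors with coordinate sum zero.

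**Theorem 5.** *Let $\gamma>1/\sqrt2$ and let $n$ be large. There is an MDP with $n$ states such that, for every initial policy and every sequence of sweep orders, some $\varepsilon$-run following these orders has*

$$\|L\|_\infty=\Omega\big(\varepsilon\,(n/\log^9n)^{\log_2(2\gamma^2)}\big)$$

*at the end of every sweep from the fourth on. The implied constant is absolute.*

*Proof.* For $h\ge2$, set

$$q=2h(h+1),\qquad d=32h^2(h+1),\qquad N=2^{h+1}qd^2,\qquad\theta=(1-1/h)\gamma^2.$$

Let $c_0=D_0=0$, and for $1\le j\le h$ let

$$c_j=\varepsilon+\theta D_{j-1},\qquad D_j=c_j+\theta D_{j-1}.$$

Both sequences are increasing.

*The MDP.* Take a multigraph as above, with sides $\mathcal W$ and $\mathcal U$. The workers are the elements of $\mathcal W$. The selectors are the pairs $(u,j)$ with $u\in\mathcal U$ and $0\le j\le h$.

- A selector can move at cost zero to $\bot$ or to any worker.
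- A worker $w$ has actions $0,\dots,h$. Action $j$ costs $c_j$, draws a uniformly random edge $wu$ at $w$, and moves to $(u,j)$.

We show that from any policy, four sweeps in any given orders can produce loss at least $c_h$.

*Choosing an interval.* Split the order of the fourth sweep into $q$ consecutive intervals, each containing $N/q$ workers. One of them, $J$, contains at most $(h+1)N/q$ selectors. Let $X$ be the set of $u\in\mathcal U$ such that some $(u,j)$ lies in $J$. Then

$$|X|\le\frac{(h+1)N}{q}=\frac{N}{2h}.$$

Let $f(w)$ be the fraction of the edges at $w$ that end in $X$. Applying the spectral bound to the indicator of $X$ minus its mean gives

$$\sum_{w\in\mathcal W}\Big(f(w)-\frac{|X|}{N}\Big)^2\le\frac{4|X|}{d}.$$

A worker with $f(w)>1/h$ contributes more than $1/(4h^2)$ to this sum. The number of such workers is therefore at most $16h^2|X|/d\le N/(2q)$. So $J$ contains at least $N/(2q)=2^hd^2$ workers with $f(w)\le1/h$.

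Each worker shares a neighbor with at most $d^2$ workers, itself included. We can thus greedily choose $2^h-1$ of these workers with pairwise disjoint neighborhoods.

*Wiring the tree.* List the chosen workers as they occur in $J$. Identify this list with the in-order traversal of a perfect binary tree whose leaves have height $1$ and whose root has height $h$.

For each chosen worker $v$ of height $j\ge2$ and each neighbor $u\notin X$ of $v$, give $(u,0),\dots,(u,j-1)$ the target $v^-$, and give $(u,j)$ the target $v^+$. Every other selector has target $\bot$. This is consistent because the neighborhoods are disjoint. Every selector in $J$ has target $\bot$.

*The first three sweeps.* In the first sweep, all selectors choose $\bot$, which is always optimal, and the workers make exact updates. In the second, the selectors keep $\bot$ and the workers choose action $0$, which has loss zero. In the third, the workers keep action $0$ and the selectors move to their targets. These updates are also exact, since no action in use has positive cost.

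*The fourth sweep.* Before $J$, all states keep their actions and all losses remain zero. Within $J$, the selectors keep $\bot$ and the unchosen workers make exact updates. No selector points to an unchosen worker, so these updates affect no other state. Throughout $J$, the only workers reachable from a chosen worker, under any of its actions, are its descendants in the tree.

We claim that a chosen worker $v$ of height $j$ can select action $j$, and that it has loss at least $D_j$ from the time its subtree has been swept until the end of $J$. For $j=1$, its candidate losses are $c_0,\dots,c_h$, and $c_1=D_1=\varepsilon$.

For $j\ge2$, consider the moment when $v$ is updated. By induction $v^-$ has loss at least $D_{j-1}$, while $v^+$ still has loss zero. At least a fraction $1-1/h$ of the edges at $v$ avoid $X$. Consequently:

- every action $i<j$ has candidate loss at least $\theta D_{j-1}=c_j-\varepsilon$;
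- action $j$ has candidate loss exactly $c_j$;
- every action $i>j$ has candidate loss at least $c_i\ge c_j$.

So action $j$ is allowed. After the right subtree has been swept, $v$ has loss at least $c_j+\theta D_{j-1}=D_j$, which proves the claim.

After $J$, make exact updates. The root keeps action $h$ until the sweep ends, so its final loss is at least

$$c_h\ge\frac{D_h}{2}\ge\frac\varepsilon2(2\theta)^{h-1}\ge\frac{\varepsilon}{2e}(2\gamma^2)^{h-1}\ge\frac{\varepsilon}{12}(2\gamma^2)^h.$$

*Every sweep.* Take four disjoint copies of this MDP. An order on their union induces an order on each copy. Copy $i\in\{0,1,2,3\}$ makes $i$ exact sweeps and then repeats the four-sweep procedure. After every sweep from the fourth on, one copy has loss at least $c_h$.

The union has $4(h+2)N=\Theta(h^92^h)$ states. Take the largest $h$ for which this is at most $n$, and pad. Then $2^h=\Theta(n/\log^9n)$, and the theorem follows. ∎

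The orders in Theorem 5 may be chosen with full knowledge of the MDP, and the errors depend on them. The selectors have many actions, and our last result shows that this is necessary.

We use a partition lemma of K. Ball; see [1] and [7, Lemma 3]. Let $A$ be a nonnegative square matrix with zero diagonal and row sums at most $1$. For every $q$, its indices can be partitioned into $q$ classes so that $\sum_{j\in C}A_{ij}\le2/q$ for every class $C$ and every $i\in C$.

**Theorem 6.** *Suppose every state has at most $K$ actions, and let $\ell=\lceil3/(1-\gamma)\rceil$. There is an order such that every $\varepsilon$-run sweeping in this order satisfies*

$$\limsup_{t\to\infty}\|L_t\|_\infty\le\frac{(32\ell K^\ell+3)\,\varepsilon}{1-\gamma}.$$

*Proof.* Let $B(s,s')=\sum_a\mathcal P(s'\mid s,a)$, whose row sums are at most $K$. Apply the partition lemma with $q=16\ell K^\ell$ to the matrix $(\ell K^\ell)^{-1}\sum_{i=1}^\ell B^i$ with its diagonal set to zero. Every $P^\pi$ is entrywise at most $B$. Hence, under any policy, a trajectory from a state $s$ of a class $C$ reaches $C\setminus\{s\}$ within $\ell$ steps with probability at most $1/8$.

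Order the states class by class. Consider the stretch of a sweep that updates a class $C$. The actions outside $C$ are fixed during this stretch.

For $s\in C$ and an action $a$, follow the trajectory $(s_i)$ from $s$ that uses $a$ at $s$ and the fixed actions outside $C$. Stop at the first time $T\le\infty$ at which it enters $C\setminus\{s\}$. Let $\rho(s,a)$ be the expected discounted reward before $T$, and let

$$p(s'\mid s,a)=\mathbb E\big[\gamma^T;\ T<\infty,\ s_T=s'\big].$$

Then $\sum_{s'}p(s'\mid s,a)\le1/8+\gamma^\ell\le1/4$. Every policy $\pi$ with the fixed outside actions satisfies

$$V^\pi(s)=\rho(s,\pi(s))+\sum_{s'\in C}p(s'\mid s,\pi(s))\,V^\pi(s')\qquad(s\in C).$$

These are the Bellman equations of an MDP on $C$ with rewards $\rho$, transition probabilities $4p$, and discount $1/4$. The two MDPs have the same candidate values, so the stretch is an $\varepsilon$-run of the smaller one.

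At discount $1/4$ we have $\Lambda\le2$. By Theorem 1, no value in $C$ decreases by more than $2\varepsilon$ between any two times of the stretch. The same holds outside $C$, where each value is a constant plus a fixed nonnegative combination, of total weight at most one, of the values in $C$.

An interval that misses a state meets at most $q+1$ stretches. Lemma 2 with $\Delta=2(q+1)\varepsilon$ completes the proof. ∎

For fixed $\gamma$, a loss of $\varepsilon n^{\Omega(1)}$ under every order therefore requires $K=n^{\Omega(1)}$.

## 6 Conclusions and Future Work

We determined how the monotonicity of GPI degrades under errors. A loss bound independent of the number of states holds for all orders exactly when $\gamma<1/2$. Above this threshold, the worst-case amplification is polynomial for sweeps and exponential for asynchronous updates. For $\gamma>1/\sqrt2$, no prescribed sequence of sweep orders avoids it in general. A switching margin does avoid it, provided a valid bound on the errors is available.

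Three questions remain open. The bases of the two exponentials in Theorem 4 differ. For the best order with unrestricted action sets, we do not know whether the loss can grow with $n$ when $1/2\le\gamma\le1/\sqrt2$, and for larger $\gamma$ we only place the exponent between $\log_2(2\gamma^2)$ and $\log_2(2\gamma)$. Finally, Theorem 5 does not cover sweep orders that are chosen in response to the computed values.

## References

[1] N. Alon. Splitting digraphs. *Combinatorics, Probability and Computing* 15, 933–937, 2006.

[2] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[3] D. P. Bertsekas and H. Yu. Distributed asynchronous policy iteration in dynamic programming. *Allerton Conference*, 2010.

[4] R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, and M. G. Bellemare. The value function polytope in reinforcement learning. *ICML*, 2019.

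[5] A. Farahmand, R. Munos, and C. Szepesvári. Error propagation for approximate policy and value iteration. *NIPS*, 2010.

[6] J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.

[7] A. Girão, T. Kittipassorn, and K. Popielarz. Generalised majority colourings of digraphs. arXiv:1701.03780, 2017.

[8] W. B. Haskell, R. Jain, and D. Kalathil. Empirical dynamic programming. arXiv:1311.5918, 2013.

[9] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[10] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *FOCS*, 2015.

[11] B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research* 41, 2016.

[12] B. Scherrer, V. Gabillon, M. Ghavamzadeh, and M. Geist. Approximate modified policy iteration. *ICML*, 2012.

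[13] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NIPS*, 2012.

[14] R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems. Technical report, Northeastern University, 1993.

[15] Y. Wu and J. A. De Loera. Geometric policy iteration for Markov decision processes. *KDD*, 2022. arXiv:2206.05809.

[16] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research* 36, 2011.

[17] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
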